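# EXACT MEDIAN STATISTICS FOR GENERALIZED LINEAR MODELS WITH BINARY RESPONSES

Claude

*Autonomous unpublished manuscript*

Adding uniform noise to a binary response gives a variable whose median is known exactly, provided that all regression parameters are specified. We determine when an informative statistic with an exactly known median still exists in the presence of nuisance parameters. This is equivalent to the existence of a nontrivial similar test, or of a nontrivial unbiased estimating function. The inverse link is assumed real-analytic and strictly monotone, the tested slope is nonzero, and the classification concerns Lebesgue-almost all designs.

With an unknown intercept and no replication, such a statistic exists for some sample size if and only if the inverse link is a rational function on a commutative algebraic group, evaluated along a one-parameter subgroup. This gives a counterpart, for any number of observations, of Chamberlain's two-observation characterization of the logistic link. If design points may be replicated, "rational" becomes "algebraic". If a further slope is unknown, no link works without replication, and exactly the algebraic functions work with it. In all positive cases the statistic can be chosen to stay exact under unknown constant rates of response contamination. The probit, log-log and complementary log-log links fall in none of the positive cases.

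**Keywords:** generalized linear models, binary responses, statistical smoothing, similar tests, median unbiasedness, incidental parameters, addition theorems, robustness

## 1. INTRODUCTION AND BASIC CONCEPTS

Suppose that a binary response is observed $r$ times at each of $k$ design points $(x_i,z_i)\in\mathbb R\times\mathbb R^q$, where $q\ge0$. The observations $Y_{ij}\sim Be(p_i)$ are independent. In the *clean model*,

$$p_i=\pi(\alpha+\eta^Tz_i+\theta x_i),\qquad 1\le i\le k. \tag{1}$$

In the *contaminated model*, zeros and ones are misrecorded with unknown probabilities $\varepsilon_0,\varepsilon_1\ge0$, where $\varepsilon_0+\varepsilon_1<1$:

$$p_i=\varepsilon_0+(1-\varepsilon_0-\varepsilon_1)\,\pi(\alpha+\eta^Tz_i+\theta x_i). \tag{2}$$

The slope $\theta$ is of interest, and all other parameters are nuisance parameters. Throughout, the inverse link $\pi:\mathbb R\to(0,1)$ is **real-analytic and strictly monotone**. The standard examples are:

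a) *Logistic model:* $\pi(t)=\Lambda(t)=e^t/(1+e^t)$.

b) *Probit model:* $\pi(t)=\Phi(t)$.

c) *Log-log model:* $\pi(t)=\exp(-e^t)$.

d) *Complementary log-log model:* $\pi(t)=1-\exp(-e^t)$.

e) *Scobit model:* $\pi(t)=1-(1+e^t)^{-\lambda}$, $\lambda>0$.

f) *Power logit model:* $\pi(t)=(1+e^{-t})^{-\lambda}$, $\lambda>0$.

Hobza, Pardo and Vajda [11, 12] smooth each response to $Y+U$, with $U$ uniform on $(0,1)$, and fit its median. The same device was used for counts in [17]. They show that the resulting estimator is consistent and asymptotically normal in the models a)–f). Their method rests on an exact fact: the sign of the smoothed response minus its median is a fair coin, whatever the link. That median, however, depends on every parameter. In their simulations under (2), with $\varepsilon_0=\varepsilon_1>0$, all the estimators compared are biased. We ask when a fair coin can be built that does not depend on the nuisance parameters.

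A **median statistic at $\theta_0$** is a function $Z$ of the responses and of independent random numbers such that $\Pr(Z>0)=1/2$ for $\theta=\theta_0$ and all values of the nuisance parameters. Its **power** is $\Pr(Z>0)$, regarded as a function of all parameters.

Call $u_1^{l_1}\cdots u_k^{l_k}$ an *$r$-monomial* if $0\le l_i\le r$ for all $i$. Every power has the form $1/2+H(p_1,\dots,p_k)$, where $H$ is a linear combination of $r$-monomials. Conversely, replacing $p_i^l$ by $Y_{i1}\cdots Y_{il}$ in such an $H$ gives a statistic $\psi$ with mean $H(p)$. After scaling so that $|\psi|\le1/2$, the smoothed statistic

$$Z=\psi+U-1/2$$

has power $1/2+H(p)$. The same construction works at any level in $(0,1)$. Thus median statistics, similar randomized tests and unbiased estimating functions all correspond to polynomials $H$ that vanish on the null hypothesis.

For $\theta_0=0$ and $q=0$, the function $Y_{11}-Y_{21}$ serves for every link. We therefore assume $\theta_0\neq0$ from now on, and consider two opposite possibilities.

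**(P)** For almost every design, there is a median statistic at $\theta_0$ in the *contaminated* model whose power has nonzero $\theta$-derivative at $\theta_0$ for almost all values of the nuisance parameters.

**(N)** For almost every design, every median statistic at $\theta_0$ in the *clean* model has power identically $1/2$.

For the logistic link, an intercept can be removed by conditioning on the total response (Cox [6]; for median unbiased estimation see [10]). Chamberlain [4] studied two observations per unit with an arbitrary intercept for each unit, and showed that positive information about the slope requires the logistic link. Davezies, D'Haultfœuille and Mugnier [7], building on Johnson [14], showed that this fails for three or more observations. If the odds, or their reciprocal, are a sum of $k-1$ exponentials, then $k$ observations yield an unbiased estimating function. They left open whether theirs is the only such family.

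The formulation through linear relations among likelihoods is that of Bonhomme [2], and the use of polynomial ideals for similar tests goes back to Linnik [16]. Counting dimensions of polynomial spaces is familiar from dynamic logit models [8, 13]. When exact solutions are unavailable, one uses approximations or bounds; see, for example, [1, 5, 15].

We give a complete classification within the analytic links. Let $\mathcal R$ be the set of functions

$$f(t)=F(\gamma(t)), \tag{3}$$

where $G$ is a connected commutative complex algebraic group, $\gamma:\mathbb R\to G$ is a continuous homomorphism with Zariski-dense image, and $F$ is a rational function on $G$. Since $\gamma(t)=\exp(tv)$ for some $v$ in the Lie algebra, every such $f$ is meromorphic on $\mathbb C$. Two groups can be replaced by the closure of the joint one-parameter subgroup in their product, so $\mathcal R$ is a field. It contains $t$, all exponentials $e^{ct}$, and the elliptic functions. Proposition 2.2 gives a description without groups: $f\in\mathcal R$ exactly when $f(t+s)$ is a rational expression in functions of $t$ alone and functions of $s$ alone.

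Our results are summarized in the following table.

| | No replication ($r=1$) | Replication allowed |
|---|---|---|
| Unknown intercept ($q=0$) | $\pi\in\mathcal R$ | $\pi$ algebraic over $\mathcal R$ |
| Further unknown slopes ($q\ge1$) | no link | $\pi$ algebraic over $\mathbb R(t)$ |

For the links named in a cell, (P) holds once $k$, and in the last column also $r$, is large enough. For all other links, (N) holds however large these numbers are.

The connection between addition formulas and algebraic groups is classical. It is due to Weierstrass and Painlevé [18], and we use it through a theorem of Weil [19]. Our contribution is to show that exact inference forces such a formula, and that the formula in turn yields statistics with nontrivial power. Section 2 proves the classification. Section 3 applies it to particular links, and Section 4 treats contamination and incidental parameters.

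## 2. EXACT THEORY

Let $\mathcal M$ be the field of quotients of complex-valued real-analytic functions on $\mathbb R$. Let $\mathcal F$ be the field of functions of $(t,s)$ generated by all $g(t)$ and $g(s)$ with $g\in\mathcal M$. Its elements are quotients of finite sums $\sum_j a_j(s)e_j(t)$, and it is closed under $\partial_t$ and $\partial_s$.

If the $r$-monomials in $p_1,\dots,p_k$ are linearly independent as functions of the nuisance parameters, then every median statistic has power identically $1/2$. We always prove (N) in this form.

**Lemma 2.1.** *Let $f_1,\dots,f_N$ be real-analytic functions of $(v,s)\in\mathbb R^a\times\mathbb R^b$.*

*(i) The set of $s$ for which $f_1(\cdot,s),\dots,f_N(\cdot,s)$ are linearly dependent is closed, and is either null or all of $\mathbb R^b$.*

*(ii) In the second case there are, after renumbering, an $M\le N$ and analytic functions $a_1,\dots,a_M$, with $a_M\not\equiv0$, such that $\sum_{j\le M}a_j(s)f_j(v,s)=0$. Where $a_M(s)\ne0$, this is the only relation among the first $M$ functions, up to a factor.*

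*(iii) Let $g$ be analytic on $\mathbb R^2$. Suppose that the $r$-monomials in $g(\cdot,s_1),\dots,g(\cdot,s_k)$ are dependent for all $s_1,\dots,s_k$. Then there are linearly independent analytic functions $e_j$, and analytic functions $a_{lj}$ not all zero, such that*

$$\sum_{l=0}^r\sum_j a_{lj}(s)\,e_j(v)\,g(v,s)^l=0\qquad(v,s\in\mathbb R). \tag{4}$$

*Proof.* Dependence at $s$ means that all determinants $\det(f_j(v_l,s))_{j,l\le N}$ vanish. These are analytic in $s$, which gives (i).

For (ii), take a minimal subfamily $f_1,\dots,f_M$ that is dependent for every $s$. Choose $v_1,\dots,v_{M-1}$ so that $\det(f_j(v_l,s))_{j,l<M}\not\equiv0$. Expand the vanishing determinant with rows indexed by $v_1,\dots,v_{M-1},v$ along its last row.

For (iii), take the least possible $k$. Fix $s_1,\dots,s_{k-1}$ for which the $r$-monomials $e_j$ in the first $k-1$ functions are independent. Apply (ii) to the functions $e_j(v)g(v,s)^l$. ∎

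We use the following theorem of Weil ([19]; see also [3, Chapter 5]).

*Let $V$ be an irreducible complex variety and $m:V\times V\dashrightarrow V$ a generically associative rational map. Suppose that $(x,y)\mapsto(x,m(x,y))$ and $(x,y)\mapsto(m(x,y),y)$ are birational. Then there is a birational map from $V$ to a connected algebraic group that carries $m$ to the group law.*

**Proposition 2.2.** *For $f\in\mathcal M$ the following are equivalent.*

*(a) For some $k$ and all $s_1,\dots,s_k$, the 1-monomials in $f(\cdot+s_1),\dots,f(\cdot+s_k)$ are linearly dependent.*

*(b) $f(t+s)\in\mathcal F$.*

*(c) $f\in\mathcal R$.*

*In this case there is a finite-dimensional space $E\subset\mathcal M$ such that every translate of $f$ is a quotient of two elements of $E$.*

*Proof.* (c)⇒(b). The function $F(g+h)$ is rational on $G\times G$, and so is a quotient of elements of $\mathbb C(G)\otimes\mathbb C(G)$. Put $g=\gamma(t)$ and $h=\gamma(s)$. By density, the denominator does not vanish identically.

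(b)⇒(a). Write

$$f(t+s)\sum_j b_j(s)e_j(t)=\sum_j a_j(s)e_j(t),$$

where the $e_j$ are independent and the $a_j,b_j$ are not all zero. Given $s_0$, multiply by a power of $s-s_0$ so that these coefficients are regular at $s_0$ and do not all vanish there. By independence, some $b_j(s_0)\ne0$. Hence $f(\cdot+s_0)$ is a quotient of elements of $E=\operatorname{span}\{e_j\}$.

Now write $f(\cdot+s_i)=P_i/Q_i$ with $P_i,Q_i\in E$. Multiplication by $Q_1\cdots Q_k$ turns each of the $2^k$ monomials into a product of $k$ elements of $E$. Such products span a space of dimension at most $\binom{k+\dim E-1}{k}$. This is less than $2^k$ for large $k$.

(a)⇒(c). We may assume that $f$ is not constant. Take the least $k$ in (a). Fix translates $u_i=f(\cdot+s_i)$, $i<k$, whose 1-monomials $e_1,\dots,e_N$ are independent, and put $L=\mathbb C(u_1,\dots,u_{k-1})$. For every $s$ the $2N$ functions $e_j$ and $e_jf(\cdot+s)$ are dependent, so $f(\cdot+s)\in L$. Thus $L$ is the field generated by all translates of $f$, and translations act on it by automorphisms.

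For each $t$ that is not a pole of the $u_i$, form the row

$$\big(e_j(t),\ e_j(t)f(t+\cdot)\big)_{j\le N}\in L^{2N}.$$

Every determinant made of $2N$ such rows vanishes as a function of $s$. So all the rows are annihilated by one nonzero vector $(a_j,b_j)_{j\le N}\in L^{2N}$:

$$\sum_j a_j(s)e_j(t)+f(t+s)\sum_j b_j(s)e_j(t)=0 .$$

By independence of the $e_j$, the second sum is not identically zero. Hence $f(t+s)$ is a rational function of $u(t)$ and $u(s)$, where $u=(u_1,\dots,u_{k-1})$. Since $L$ is translation invariant, the same holds for each $u_i(t+s)$.

Let $V$ be the Zariski closure of the curve $u(t)$ in $\mathbb C^{k-1}$. It is irreducible, with function field $L$. We have obtained a rational map $m:V\times V\dashrightarrow V$ with

$$m(u(t),u(s))=u(t+s).$$

Tuples of points of the curve are Zariski dense in the powers of $V$. Therefore $m$ is commutative and generically associative, and $(x,y)\mapsto(x,m(x,y))$ is dominant, hence generically finite. Its degree equals that of its restriction to $\{x\}\times V$ for all $x$ in a nonempty Zariski-open set. This set contains points $x=u(t)$. At such a point the restriction is induced by the automorphism $g\mapsto g(\cdot+t)$ of $L$, so the degree is one. By commutativity, the other map in Weil's theorem is birational too.

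Weil's theorem gives a connected commutative group $G$ birational to $V$. The image $\gamma_0(t)$ of $u(t)$ in $G$ is defined and analytic outside a discrete set. It satisfies $\gamma_0(t+s)=\gamma_0(t)+\gamma_0(s)$ generically, and by continuity whenever all three terms are defined. Thus $\gamma(t)=\gamma_0(t+s)-\gamma_0(s)$ does not depend on the admissible choice of $s$. It extends $\gamma_0$ to a continuous homomorphism with Zariski-dense image. Finally, $f\in L=\mathbb C(G)\circ\gamma$. ∎

The next lemma shows that dilations, unlike translations, can rarely be eliminated. It is used both to prove (N) and to show that the statistics in (P) have power.

**Lemma 2.3.** *Suppose that, for all $s_1,\dots,s_k$, the $r$-monomials in $\pi(cs_1),\dots,\pi(cs_k)$ are dependent as functions of $c\in\mathbb R$. Then there are polynomials $A_0,\dots,A_r$, not all zero, with*

$$\sum_{l=0}^r A_l(t)\,\pi(t)^l=0. \tag{5}$$

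*For $r=1$, equation (5) is impossible.*

*Proof.* Apply (4) to $g(c,s)=\pi(cs)$. The functions $h_{l,c}=\sum_je_j(c)a_{lj}$ lie in the finite-dimensional span of the $a_{lj}$. By independence of the $e_j$, they do not all vanish when $c$ is outside a discrete set.

Choose a basis $b_1,\dots,b_D$ of this span with $b_i(s)=s^{n_i}+O(s^{n_i+1})$ and distinct exponents $n_i$. Setting $s=t/c$ in (4) gives

$$\sum_{l,i}\kappa_{li}(c)\,c^{n_i}b_i(t/c)\,\pi(t)^l=0 ,$$

with a nonzero coefficient vector $\kappa(c)$, which we scale to unit length. Let $c\to\infty$ along a sequence on which $\kappa(c)$ converges. Since $c^{n_i}b_i(t/c)\to t^{n_i}$, we obtain (5).

For $r=1$, equation (5) makes $\pi$ a bounded rational function. Such a function has the same limit at $+\infty$ and $-\infty$, which contradicts strict monotonicity. ∎

For $q=0$, write $\nu=(\alpha,\varepsilon_0,\varepsilon_1)$ and

$$p_i(\nu,s)=\varepsilon_0+(1-\varepsilon_0-\varepsilon_1)\pi(\alpha+s_i),\qquad s\in\mathbb R^k .$$

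By analyticity, $\nu$ may range over $\mathbb R^3$ in all identities below.

**Lemma 2.4.** *Let $q=0$. Suppose that the $r$-monomials in the $p_i(\cdot,s)$ are dependent for every $s\in\mathbb R^k$, and that $\pi$ satisfies no equation (5). Then (P) holds for every $\theta_0\ne0$.*

*Proof.* Lemma 2.1(ii) gives a polynomial $H(p;s)=\sum_\mu a_\mu(s)p^\mu$, with real analytic coefficients, such that $H(p(\nu,s);s)=0$. On a nonempty open set $\Omega$, the vector $a(s)$ is nonzero and is the only relation among these monomials, up to a factor. Put

$$D(\nu,s)=\frac{\partial}{\partial c}H\big(p(\nu,cs);s\big)\Big|_{c=1}. \tag{6}$$

The median statistic made from $H(\cdot;\theta_0x)$ has a power whose $\theta$-derivative at $\theta_0$ is a nonzero multiple of $D(\nu,\theta_0x)$. Since $D$ is analytic, it suffices to prove $D\not\equiv0$.

Suppose that $D\equiv0$. Differentiating $H(p(\nu,cs);cs)=0$ at $c=1$ shows that $\sum_is_i\,\partial a(s)/\partial s_i$ is also a relation. On $\Omega$ it is therefore proportional to $a(s)$. Thus the direction of $a(cs)$ is constant for $s\in\Omega$ and $c$ near 1, and there

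$$H\big(p(\nu,cs);s\big)=0 .$$

By analyticity, this identity holds for all $\nu$, $c$ and $s$. Take $\nu=0$. The $r$-monomials in the $\pi(cs_i)$ are then dependent for $s\in\Omega$, and hence for all $s$ by Lemma 2.1(i). Lemma 2.3 gives (5), a contradiction. ∎

**Theorem 2.5.** *Let $q=0$ and $r=1$. If $\pi\in\mathcal R$, there is a $k_0$ such that (P) holds for all $k\ge k_0$ and $\theta_0\neq0$. If $\pi\notin\mathcal R$, then (N) holds for all $k$ and $\theta_0\ne0$.*

*Proof.* Let $\pi\notin\mathcal R$. By Proposition 2.2 and Lemma 2.1(i), the 1-monomials in the functions $\pi(\alpha+\theta_0x_i)$ of $\alpha$ are independent for almost every $x$. This gives (N).

Let $\pi\in\mathcal R$, and write $\pi(\alpha+s_i)=P_i(\alpha)/Q_i(\alpha)$ with $P_i,Q_i\in E$, as in Proposition 2.2. Both $Q_i$ and $Q_ip_i$ lie in the space $E\otimes\operatorname{span}\{1,\varepsilon_0,\varepsilon_1\}$. The 1-monomials in the $p_i$ therefore span a space of dimension at most

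$$\binom{k+3\dim E-1}{k},$$

which is less than $2^k$ for some $k=k_0$. Lemmas 2.3 and 2.4 give (P) for $k_0$. For larger $k$, ignore the additional observations. ∎

**Theorem 2.6.** *Let $q\ge1$ and $\theta_0\ne0$. For $r=1$, (N) holds for every link and every $k$. If $\pi$ is not algebraic over $\mathbb R(t)$, then (N) holds for all $k$ and $r$. If $\pi$ is algebraic over $\mathbb R(t)$, then (P) holds for $k\ge q+4$ and all sufficiently large $r$. The last assertion also holds for $q=0$.*

*Proof.* Suppose that, in the clean model, the $r$-monomials are dependent for a set of designs of positive measure. By Lemma 2.1(i) they are dependent for all designs. Take $x=0$, $\alpha=0$ and $\eta=(c,0,\dots,0)^T$. Lemma 2.3 gives (5), which proves the first two assertions.

Now let $\pi$ be algebraic and $k=q+4$. For each design, the $k$ null probabilities are algebraic functions of the $k-1$ nuisance parameters. They therefore satisfy a nonzero polynomial equation. For some $r$, its total degree is at most $r$ on a set of designs of positive measure, and hence for all designs by Lemma 2.1(i). Choose such a polynomial $H$ of least total degree. Its gradient cannot vanish identically on the null hypothesis.

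We claim that the Jacobian of $(\alpha,\eta,\varepsilon_0,\varepsilon_1,\theta)\mapsto p$ is nonsingular for almost every design and almost every null point. By analyticity, it suffices to find one design for which it is nonsingular when $\theta=\theta_0$ and all nuisance parameters are zero. Such a design exists if the functions

$$\pi'(t),\quad t\pi'(t),\quad 1,\quad \pi(t),\quad \text{and the coordinates of } z\pi'(t)$$

of $(t,z)$ are linearly independent. A relation among them must have the form $(a+bt)\pi'(t)=c+e\pi(t)$. The right side has limits at $\pm\infty$, and both are zero because $\pi'$ is integrable. Since $\pi(+\infty)\ne\pi(-\infty)$, we get $c=e=0$ and then $a=b=0$. This proves the claim.

At almost every null point, $\nabla H$ is thus nonzero and orthogonal to the $k-1$ nuisance columns of a nonsingular matrix. It is not orthogonal to the remaining column, which is $\partial p/\partial\theta$. This is (P). ∎

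**Theorem 2.7.** *Let $q=0$ and $\theta_0\ne0$. If $\pi$ is algebraic over $\mathcal R$, then (P) holds for all sufficiently large $k$ and $r$. Otherwise (N) holds for all $k$ and $r$.*

*Proof.* Suppose that the $r$-monomials in the translates of $\pi$ are dependent for a set of designs of positive measure. Lemma 2.1, with $g(t,s)=\pi(t+s)$, shows that $\pi(t+s)$ is algebraic over $\mathcal F$. Let

$$\pi(t+s)^n+\sum_{l<n}C_l(t,s)\,\pi(t+s)^l=0,\qquad C_l\in\mathcal F,$$

be its minimal equation. The derivation $\partial_t-\partial_s$ preserves $\mathcal F$ and annihilates $\pi(t+s)$. Applying it gives an equation of lower degree, so $(\partial_t-\partial_s)C_l=0$ for all $l$. Hence $C_l(t,s)=c_l(t+s)$ with $c_l\in\mathcal M$. By Proposition 2.2, $c_l\in\mathcal R$. Thus $\pi$ is algebraic over $\mathcal R$, which proves the second assertion.

Conversely, let $\pi$ be algebraic over $\mathcal R$. The finitely many coefficients of its equation lie in one field $K=\mathbb C(G)\circ\gamma$. This field is translation invariant and has transcendence degree $\dim G$. Every $p_i(\cdot,s)$ is algebraic over $K(\varepsilon_0,\varepsilon_1)$. So for $k=\dim G+3$ and every $s$, the functions $p_1,\dots,p_k$ are algebraically dependent. As in the preceding proof, one degree $r$ works for all $s$.

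If $\pi$ is not algebraic over $\mathbb R(t)$, Lemma 2.4 gives (P). If it is, Theorem 2.6 gives (P). ∎

Theorem 2.5 also covers a vector slope $\theta_0\ne0$ that is tested as a whole. With design matrix $X$, put $s=X\theta_0$. For each fixed direction $v\ne0$, the derivative of the power in direction $v$ is nonzero for almost all $X$ and $\nu$. Indeed, it is analytic in $(X,\nu)$, and for any $s$ one can choose $X$ with $X\theta_0=s$ and $Xv$ a nonzero multiple of $s$. This reduces the derivative to a nonzero multiple of (6).

## 3. EXACT MEDIAN STATISTICS FOR SOME GENERALIZED LINEAR MODELS

None of the links a)–f) is algebraic over $\mathbb R(t)$, since each approaches a limit faster than any power of $1/|t|$. By Theorem 2.6, (N) holds for all of them when $q\ge1$. We now take $q=0$.

### 3.1. Logistic model and related links

Every link that is a rational function of $e^t$ belongs to $\mathcal R$. Suppose that its numerator and denominator have degree at most $D$. In the clean model, the 1-monomials then span a space of dimension at most $Dk+1$. The proof of Lemma 2.4 applies unchanged with $\varepsilon_0=\varepsilon_1=0$. Hence the clean model has an informative median statistic, for almost every design, as soon as $2^k>Dk+1$.

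For example, $k=3$ suffices for

$$\pi(t)=\tfrac12\big(\Lambda(t-1)+\Lambda(t+1)\big).$$

Its odds are $e^t(c+e^t)/(1+ce^t)$, with $c=\cosh1$. They have both zeros and poles in $\mathbb C$, so neither they nor their reciprocal is a finite sum of exponentials. This link lies outside the family of [7].

### 3.2. Probit, log-log and complementary log-log models

**Lemma 3.1.** *Let $f>0$ be analytic, and suppose that $f(t+a)/f(t)\to0$ as $t\to\infty$ for every $a>0$. Then $f$ is not algebraic over $\mathcal R$.*

*Proof.* Otherwise $f(t+s)$ is algebraic over $\mathcal F$, by Proposition 2.2. Clearing denominators gives

$$\sum_lc_l(t,s)f(t+s)^l=0,$$

where all $c_l(\cdot,s)$ lie in one finite-dimensional space of analytic functions. They do not all vanish when $s$ is outside a discrete set.

Choose such points $s_n\to\infty$. After passing to a subsequence and discarding zero terms, we have $c_l(\cdot,s_n)=N_{ln}(g_l+o(1))$, with $N_{ln}>0$ and $g_l\not\equiv0$.

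Fix a point $a$ at which no $g_l$ vanishes. In a vanishing sum, the two largest terms have comparable moduli. So along a further subsequence there is a pair $l<l'$ for which

$$f(a+s_n)^{l'-l}N_{l'n}/N_{ln}$$

stays bounded away from zero and infinity. Repeat this for more points $a$ than there are pairs. Two points $a<a'$ share a pair, so $f(a'+s_n)/f(a+s_n)$ does not tend to zero. This is a contradiction. ∎

The lemma applies to $1-\Phi(t)$ and to $\exp(-e^t)$. By Theorem 2.7, **(N) holds in the probit, log-log and complementary log-log models for all $k$ and $r$.**

The restriction to almost all designs is needed. In the log-log model, $e^{\theta_0x_1}=e^{\theta_0x_2}+e^{\theta_0x_3}$ implies $p_1=p_2p_3$ under the null hypothesis.

### 3.3. Scobit and power logit models

The two models differ only by reflections, so consider $(1+e^t)^{-\lambda}$.

- If $\lambda$ is an integer, this function is in $\mathcal R$. These links belong to the family of [7].
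- If $\lambda$ is rational but not an integer, the function is algebraic over $\mathcal R$. It is not in $\mathcal R$, since it has branch points.
- If $\lambda$ is irrational, continuation around a zero of $1+e^t$ produces infinitely many branches. No polynomial equation with meromorphic coefficients permits this.

Thus informative median statistics exist for almost all designs **without replication exactly when $\lambda$ is an integer, and with replication exactly when $\lambda$ is rational.**

### 3.4. Other links

The Student link with two degrees of freedom,

$$\pi(t)=\frac12+\frac{t}{2\sqrt{2+t^2}},$$

is algebraic but not meromorphic. It requires replication, and then allows any number of nuisance slopes. The Cauchy link has logarithmic branch points, so (N) always holds for it.

The class $\mathcal R$ also contains links built from elliptic functions. An example is the link with odds $e^t(3+\operatorname{sn}t)$, where $\operatorname{sn}$ is a Jacobi function with modulus in $(0,1)$. Its log-odds have derivative at least $1/2$.

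Analyticity cannot simply be dropped. For the Laplace link, each 1-monomial is a Laurent polynomial in $e^\alpha$, with exponents in $[-k,k]$, on each of $k+1$ intervals. The span has dimension at most $(k+1)(2k+1)$, so relations exist for $k\ge8$, although this link is not in $\mathcal R$.

## 4. ROBUSTNESS

Alternative (P) allows unknown contamination rates, whereas (N) is proved without contamination. So contamination of the form (2) never changes the class of links that admit exact inference, although it may increase the number of observations needed.

### 4.1. An explicit statistic for contaminated logistic regression

Take $q=0$, $r=1$ and $x_1<x_2<x_3<x_4$. Put $u=e^\alpha$ and $w_i=e^{\theta x_i}$. In model (2),

$$p_i-p_j=\frac{(1-\varepsilon_0-\varepsilon_1)\,u\,(w_i-w_j)}{(1+uw_i)(1+uw_j)} .$$

Define $A=(Y_2-Y_1)(Y_4-Y_3)$ and $B=(Y_3-Y_2)(Y_4-Y_1)$. For $\theta\ne0$ we have $EB>0$. With $d_i=(x_{i+1}-x_i)/2$,

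$$\frac{EA}{EB}=\rho(\theta):=\frac{\sinh(\theta d_1)\,\sinh(\theta d_3)}{\sinh(\theta d_2)\,\sinh(\theta(d_1+d_2+d_3))}. \tag{7}$$

This cross-ratio involves none of $\alpha,\varepsilon_0,\varepsilon_1$. It has a negative derivative for $\theta>0$. Indeed, $h(y)=y\coth y-1$ is increasing and convex for $y\ge0$, with $h(0)=0$, and so is superadditive. Therefore

$$\theta\,(\log\rho)'(\theta)=h(\theta d_1)+h(\theta d_3)-h(\theta d_2)-h(\theta(d_1+d_2+d_3))<0 .$$

The statistic $\psi=A-\rho(\theta_0)B$ has mean $(\rho(\theta)-\rho(\theta_0))EB$. After scaling and smoothing, it is a median statistic based on four observations. For $\theta\ne0$, its power lies on the side of $1/2$ determined by the sign of $|\theta_0|-|\theta|$, for all values of the nuisance parameters.

### 4.2. Median unbiased estimators

A randomized estimator $T$ with values in $[-\infty,\infty]$ is *median unbiased* if $\Pr(T\le\theta)\ge1/2$ and $\Pr(T\ge\theta)\ge1/2$ for all parameter values.

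**Corollary 4.1.** *Whenever Theorems 2.5–2.7 give (N), for almost every design every median unbiased estimator in the clean model is almost surely infinite. In the contaminated model the same is true for every link and every design.*

*Proof.* The sample space is finite. Hence, for all but countably many $\theta_0$, we have $\Pr(T=\theta_0)=0$ under every parameter value, and $\theta_0-T$ is a median statistic at $\theta_0$.

In the first case, Fubini's theorem shows that for almost every design the monomials are independent at almost every $\theta_0$. Under any fixed parameter value, $\Pr(T<\theta_0)=1/2$ then holds for a dense set of $\theta_0$. So $T$ is almost surely infinite.

In the second case, $p=(1/2,\dots,1/2)$ is a limit point of every null hypothesis. The same argument applies under this distribution, which gives positive probability to every outcome. ∎

In particular, the median bias of a finite slope estimator in probit regression can be reduced [15], but for almost every design it cannot be removed.

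### 4.3. Incidental parameters

Let $q=0$ and $r=1$. Suppose that we observe $N$ independent strata with a common design $x\in\mathbb R^k$ and a common slope $\theta_0\ne0$. Each stratum has its own nuisance parameters, drawn independently from an unknown distribution $Q$.

**Corollary 4.2.** *(a) Let $\pi\notin\mathcal R$, and consider the clean model. For every $k$, almost every $x$, and every $Q$ whose support has a finite accumulation point, the slope is not locally identified. Every $\theta$ near $\theta_0$, with a suitable intercept distribution, gives the same law of the data.*

*(b) Let $\pi\in\mathcal R$ and $k\ge k_0$, and consider the contaminated model. For almost every $x$, there is an estimating function $\psi(Y;\theta)$ that is unbiased for all nuisance values. For $Q$ in a weakly open dense set, the resulting estimating equation has a $\sqrt N$-consistent, asymptotically normal root as $N\to\infty$.*

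*Proof.* (a) Let $P(\alpha,\theta)\in\mathbb R^{2^k}$ be the vector of outcome probabilities. By the proof of Theorem 2.5, the vectors $P(\alpha,\theta_0)$ span $\mathbb R^{2^k}$. By analyticity, those with $\alpha$ in the support of $Q$ already do so.

Their $Q$-average therefore lies in the interior of their convex hull, relative to the hyperplane of probability vectors. It is then interior to the hull of finitely many vectors $P(\alpha_l,\theta_0)$. By continuity, it lies in the hull of the $P(\alpha_l,\theta)$ for all $\theta$ near $\theta_0$.

(b) Let $\psi(Y;\theta)$ be the statistic with mean $H(p;\theta x)$ from Lemma 2.4. It is analytic in $\theta$. Differentiating the unbiasedness identity gives

$$E\,\partial_\theta\psi(Y;\theta_0)=-\theta_0^{-1}\int D(\nu,\theta_0x)\,Q(d\nu).$$

For almost every $x$ the integrand is continuous and not identically zero. It is also bounded, being a constant multiple of the mean of a statistic on a finite sample space. So the integral is nonzero on a weakly open dense set of $Q$. For such $Q$, the implicit function theorem and the central limit theorem for the outcome frequencies give the required root. ∎

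Part (b) is local. For the logistic link, (7) gives a global estimator for every $Q$: estimate $|\theta_0|$ by $\rho^{-1}(\sum A/\sum B)$, and its sign by that of $\sum(Y_4-Y_1)$, where the sums run over the strata.

We have not determined the efficiency of these procedures. Contamination rates that vary with the regressors within a stratum, such as those caused by leverage points, are not covered.
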